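# Exact and near-optimal conformal inference for multi-step forecasts with exchangeable innovations

Claude

*Autonomous unpublished manuscript*

## Abstract

We study prediction sets for a multi-step forecast error, or any score of the forecast path, when it is a known function of the next $h$ innovations and $n$ past innovations are observed. Cutting the past into disjoint blocks gives exact coverage but only $n/h$ calibration scores. Recombining the innovations into many paths is more accurate, but exactness is lost. We propose recursively merged conformal prediction (RMCP), a randomized procedure that has both advantages. For exchangeable innovations, with ties broken at random, its coverage is exactly $1-\alpha$ for every $n$, $h$ and $\alpha$. For i.i.d. innovations, the root mean squared error of its conditional coverage is at most $(1+C\delta)\sigma+C\delta^{-2}h/n$. Here $\delta$ is a tuning parameter and $\sigma$ is an explicit functional of the score and the innovation law. Every exact threshold rule has error at least $\sigma-\sqrt{\sigma h/n}$, at every such law. RMCP is therefore nearly optimal among exact rules whenever $\sigma\gg h/n$, and it needs only polynomially many simulated paths. For symmetric intervals in a Gaussian random walk, it reduces the asymptotic variance of conventional multi-step calibration by a factor of at least $2h/3$. An online safeguard gives long-run coverage on arbitrary sequences and, under exchangeability, is never triggered with high probability.

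## 1 Introduction

Split conformal prediction (Vovk et al., 2005) does two things well in one-step problems. With $n$ exchangeable scores and randomized ranks, its coverage is exactly $1-\alpha$. With i.i.d. scores, its coverage conditional on the calibration data fluctuates by only about $\sqrt{\alpha(1-\alpha)/n}$. Both properties become problematic at longer horizons, because $h$-step errors from neighboring origins share most of their innovations.

One line of research calibrates the $h$-step errors directly. Feedback methods (Gibbs and Candès, 2021; Angelopoulos et al., 2023) have been adapted to delayed outcomes by Wang and Hyndman (2024) and El Halabi and Brandt (2026), and they control coverage averaged over time. For split conformal prediction on stationary mixing series, Barber and Pananjady (2025) bound the loss of marginal coverage. He and Yang (2026) obtain conditional guarantees and minimax calibration rates over classes of overlapping scores.

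Wang and Hyndman (2024) also argue that calibration should use the way multi-step errors are assembled from one-step innovations. They derive this structure and build their AcMCP method on it. Their coverage guarantees do not depend on the structure, and its benefit is assessed by experiment. How much can be gained from it, and whether the gain must be paid for in coverage, is left open.

A separate tradition uses the structure fully, by simulating future paths from resampled residuals (Thombs and Schucany, 1990; Barone-Adesi et al., 1999; Pan and Politis, 2016). Averages over tuples of residuals can be asymptotically efficient at a fixed horizon (Müller et al., 2006). The available finite-sample guarantees all carry a cost.

- Conformal prediction on disjoint blocks is exact, but has an effective sample size of $n/h$.
- Averaging its p-values over random partitions guarantees only $1-2\alpha$ by the general merging bounds (Vovk and Wang, 2020; Gupta et al., 2022).
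- U-risk control (Angelopoulos et al., 2024) uses all $h$-subsets, but lowers the working miscoverage level by about $h^2/n$.
- Batch predictive inference (Lee et al., 2024) is valid for monotone scores, even when $h>n$, by maximizing over rank configurations. This is conservative in general.

To our knowledge, no existing method is both exact and efficient for general scores when $h\ge2$.

We consider a score $G=g(Z_{n+1},\dots,Z_{n+h})$, where $g$ is known and the innovations $Z_i$ have an unknown exchangeable law. This covers linear autoregressions with known, possibly time-varying coefficients. It also covers any forecaster whose revisions are exchangeable.

This paper makes three contributions. First, we give a way to average two conformal predictors with no loss of coverage: take the median of their thresholds and of the held-out scores lying between them. Second, we apply this merge recursively to obtain RMCP. It is exact in finite samples. For i.i.d. innovations, its conditional coverage error is at most $(1+C\delta)\sigma+C\delta^{-2}h/n$, where $\sigma$ is defined in Equation (4). The bound is uniform over scores, laws, levels and horizons, and has no logarithmic factor. Third, we show that every exact threshold rule has error at least $\sigma-\sqrt{\sigma h/n}$, at each law separately. Allowing conservative coverage reduces the leading term by a factor of at most $\sqrt2$. Thus, for known dynamics with i.i.d. innovations, $\sigma$ determines the value of the dependence among multi-step errors, up to terms of order $h/n$.

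We also derive online guarantees, and conditional guarantees for known bounded nonlinear autoregressions. We make no efficiency claim for estimated dynamics.

## 2 Forecasting from one-step innovations

**Problem setup.** We observe $Z_1,\dots,Z_n$ and wish to predict
$$G=g(Z_{n+1},\dots,Z_{n+h}),\tag{1}$$
where $g$ is a fixed measurable real function. If $g$ is chosen using a training set, all assumptions are read conditionally on that set. Write $\lambda=h/n$.

**Forecasts and errors.** Consider
$$y_t=f_t(y_{(t-d):(t-1)})+\varepsilon_t,\tag{2}$$
with known $f_t$, into which any deterministic predictors are absorbed. Suppose $f_t$ is affine, and forecast by setting future innovations to zero. Then $e_{t+h|t}=\sum_{j=1}^h a_{t,j}\varepsilon_{t+j}$ with known coefficients, so we take $Z_t=\varepsilon_t$. Unit roots and explosive roots are allowed. The score may be a signed error, an absolute error, or a weighted maximum over horizons, which gives a simultaneous band. Nonlinear $f_t$ is treated in Section 5.2.

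A model is not needed to obtain Equation (1). For any forecaster, set $\hat y_{t|t}=y_t$ and collect the revisions $Z_t^{(j)}=\hat y_{t+j|t}-\hat y_{t+j|t-1}$, $0\le j<h$, in a vector $Z_t$. Then $e_{t+h|t}=\sum_{j=1}^hZ_{t+j}^{(h-j)}$. Revisions include news about predictors, so this covers ex-ante forecasts. Independent, identically distributed revision vectors are the standard model of forecast evolution in supply planning (Heath and Jackson, 1994).

**Blocks and ties.** A *block* is an ordered $h$-tuple of innovations with distinct indices. Its score is its value under $g$. We assume throughout that disjoint blocks have distinct scores almost surely. For i.i.d. innovations, this means that $G$ has a continuous law. The assumption can always be met by attaching an independent uniform mark to each innovation and breaking ties by the first mark of the block.

**Prediction sets.** A *threshold rule* is a possibly randomized $\hat q\in[-\infty,\infty]$ computed from $Z_1,\dots,Z_n$. It reports the set $\{u\in\mathbb R:u\le\hat q\}$. We call it *exact* if $\mathbb P(G>\hat q)=\alpha$ for every exchangeable law without ties, and *valid* if $\mathbb P(G>\hat q)\le\alpha$ for every such law.

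A *p-function* is a nonincreasing, left-continuous step function $\pi:\mathbb R\to[0,1]$ with finitely many jumps. At level $\alpha$ it defines a threshold by $\{u:\pi(u)>\alpha\}=\{u:u\le\hat q\}$. If $\pi(G)$ is uniform, then $1-\pi$ is a calibrated predictive distribution in the spirit of Vovk et al. (2019).

The *block rule* forms $k=\lfloor n/h\rfloor$ disjoint blocks with scores $G_1,\dots,G_k$, draws $U$ uniformly on $(0,1)$, and sets
$$\pi(u)=\frac{\#\{i:G_i\ge u\}+U}{k+1}.\tag{3}$$
Under exchangeability, this $\pi(G)$ is uniform.

**Accuracy.** Suppose the innovations are i.i.d. with law $P$. Put $\bar F(u)=\mathbb P(G>u)$ and choose $q_\alpha$ with $\bar F(q_\alpha)=\alpha$. The *conditional miscoverage* of a rule is $\theta=\bar F(\hat q)$, and its *error* is
$$R=\{\mathbb E(\theta-\alpha)^2\}^{1/2}.$$
The expectation includes any randomization. The quantity $|\theta-\alpha|$ is also the probability that the reported and oracle sets disagree about $G$. Hence $R$ measures error in width on the probability scale. Define
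$$\Psi(z)=\sum_{j=1}^h\{\mathbb P(G>q_\alpha\mid Z_{n+j}=z)-\alpha\},\qquad \tau^2=\mathbb E\Psi(Z_1)^2,\qquad \sigma=\frac{\tau}{\sqrt n}.\tag{4}$$
By Cauchy–Schwarz, $\sigma^2\le\alpha(1-\alpha)h/n$. For small $\lambda$, the right side is approximately the squared error of the block rule. Section 5.1 shows that $\sigma^2$ can be $h$ times smaller.

## 3 Merging two conformal predictors

Reserve $r\ge0$ disjoint *reference blocks*, with scores $G_1,\dots,G_r$. Let $\pi_1,\pi_2$ be p-functions computed from the remaining observed innovations, and let $B\in\{0,1\}$ be an independent fair coin. For a candidate score $u$, form the list of $2r+2$ numbers
$$\pi_1(u),\ \pi_2(u),\ \pi_1(G_1),\ \pi_2(G_1),\ \dots,\ \pi_1(G_r),\ \pi_2(G_r).\tag{5}$$
Let $J(u)=1+\#\{i:G_i\ge u\}$. The *merged* p-function $\pi(u)$ is the $(2J(u)-B)$th smallest entry of this list. In words, we pool the p-values of all the blocks and hand them back in the order of the scores. The result is again a p-function.

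**Proposition 1 (Exact averaging).**

(a) *Let $q_1\le q_2$ be the two input thresholds at level $\alpha$, in increasing order. The merged threshold is the median of $q_1$, $q_2$ and the reference scores in $(q_1,q_2]$. If there are two middle values, the coin chooses between them.*

(b) *For exchangeable innovations, the law of $\pi(G)$ is the equal mixture of the laws of $\pi_1(G)$ and $\pi_2(G)$.*

(c) *For i.i.d. innovations, let $\theta',\theta''$ be the conditional miscoverages of the inputs. Given $\pi_1,\pi_2$ and the innovations used to compute them, the merged miscoverage $\theta$ lies between $\theta'$ and $\theta''$. Its mean is $(\theta'+\theta'')/2$, and its variance is at most $|\theta'-\theta''|/\{4(r+1)\}$.*

*Proof.* See Appendix A1.

Calibrating afresh on $r$ blocks would add variance of order $1/r$. The merge adds only $|\theta'-\theta''|/r$, which is much less when the inputs nearly agree.

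## 4 Recursively merged conformal prediction

### 4.1 The RMCP method

Fix $\delta\in(0,1/4]$ and an integer $k_0\ge8$, and put $\delta_i=\min\{1/4,\,2^{i/2}\delta\}$. A call at depth $i$ receives $n_i$ innovations and proceeds as follows. The first call has $i=0$ and $n_0=n$.

1. *Shuffling.* Put the innovations in uniformly random order.
2. *Stopping.* If $n_i<k_0h$, return the block rule (3).
3. *Holding out.* Otherwise, reserve $r_i=\lfloor\delta_in_i/h\rfloor$ reference blocks.
4. *Recursion.* Make two calls at depth $i+1$, with independent randomization, on the same remaining $n_{i+1}=n_i-r_ih$ innovations.
5. *Merging.* Return the merge of the two outputs.

For a single level $\alpha$, Proposition 1(a) shows that each call need only return a threshold.

### 4.2 Coverage guarantees

**Proposition 2 (Exact coverage).** *If $Z_1,\dots,Z_{n+h}$ are exchangeable, the RMCP output $\pi(G)$ is uniform on $(0,1)$. Thus RMCP is exact for every $n$, $h$, $g$ and $\alpha$. Its threshold is almost surely finite if $n\ge k_0h$ and $\min(\alpha,1-\alpha)\ge4/(3k_0)$. For $n\ge h$, it evaluates $g$ at most $O(\delta^{-2}(n/h)^{2.41})$ times.*

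*Proof.* See Appendix A2.

The sets are nested in $\alpha$. For a signed error, the interval $\{u:\alpha^+<\pi(u)\le1-\alpha^-\}$ has exactly the prescribed miscoverage in each tail, and its endpoints cannot cross.

Now run RMCP at every origin $t$ on $Z_1,\dots,Z_t$, with a deterministic score $g_t$ and fresh randomization. Let $p_t$ be the p-value of the outcome, and let $\mathrm{err}_t=\mathbf 1\{p_t\le\alpha\}$. It is observed at time $t+h$.

**Corollary 1 (Local coverage).** *If $Z_1,Z_2,\dots$ are exchangeable, then p-values from origins at least $h$ apart are mutually independent and uniform. For every window $W$ of $m$ consecutive origins and every $x>0$,*
$$\mathbb P\Big\{\sum_{t\in W}(\mathrm{err}_t-\alpha)\ge x\Big\}\le\exp\{-2x^2/(hm)\}.$$

This is the property that Diebold et al. (1998) use to test ideal multi-step density forecasts. Here it holds without knowledge of the innovation law.

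Exchangeability may fail in practice, so we add a safeguard based on the saturation device of Angelopoulos et al. (2023) and Wang and Hyndman (2024). Fix $\eta\in(0,1)$ and set
$$b_m=\sqrt{\tfrac12hm\log\{m(m+1)/\eta\}}.$$
Let $E_m$ be the number of misses among the first $m$ reported sets, minus $\alpha m$. At origin $t>h$, report $\mathbb R$ if $E_{t-h}>b_{t-h}$. Otherwise report the RMCP set.

**Corollary 2 (Arbitrary sequences).** *On every data sequence, $E_m\le b_m+h$ for all $m$, so long-run coverage is at least $1-\alpha$. For exchangeable innovations, the safeguard never acts with probability at least $1-\eta$.*

*Proofs.* See Appendix A3.

### 4.3 Efficiency guarantees

The next two propositions are the main results. In both, the innovations are i.i.d. and $G$ has a continuous law. No smoothness, monotonicity or moment condition is imposed.

**Proposition 3 (Accuracy of RMCP).** *There is a constant $C$, depending only on $k_0$, such that for all $n,h,g,P,\alpha$ and $\delta$,*
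$$R\le(1+C\delta)\,\sigma+\frac{C}{\delta^2}\cdot\frac hn.\tag{6}$$

*Proof.* See Appendices A4 and A5.

**Proposition 4 (Lower bounds).** *For all $n,h,g,P$ and $\alpha$:*

(a) *every exact threshold rule satisfies $R\ge\sigma-\sqrt{\sigma h/n}$;*

(b) *every valid threshold rule satisfies $R\ge\sigma/\sqrt2-C'\sqrt{\sigma h/n}$, for an absolute constant $C'$.*

*Proof.* See Appendix A6.

These bounds hold at each $P$, so a rule tailored to one law cannot evade them. Consider any sequence of problems with $\sigma/\lambda\to\infty$, and let $\delta\to0$ with $\delta^2\sigma/\lambda\to\infty$. Then RMCP has $R=(1+o(1))\sigma$, which is the smallest possible error among exact rules. This parallels the optimality of U-statistics among unbiased estimators (Halmos, 1946). When $\sigma=O(\lambda)$ and $\delta$ is fixed, RMCP has error $O(h/n)$, the square of the order attained by the block rule.

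The proof of Proposition 3 separates three sources of error. Each merge halves the variance due to earlier randomization. Exactness itself controls the components of the error that involve one or two innovations. Components involving three or more innovations decay quickly, because the recursion averages over subsamples.

## 5 Examples

### 5.1 Linear autoregressive process

Take the affine case of Equation (2), with the score $|e_{t+h|t}|$.

**Corollary 3.** *If the innovations are i.i.d. centered Gaussian, then for every horizon and all coefficients,*
$$R\le(1+C\delta)\sqrt{\alpha(1-\alpha)/n}+C\delta^{-2}h/n.$$
*For a random walk with fixed $h\ge2$ and $n\to\infty$, take $\delta=\min\{1/4,n^{-1/6}\}$. Then RMCP satisfies $nR^2\to\tau^2$. For split conformal prediction on the overlapping absolute $h$-step errors, $\sqrt n(\theta-\alpha)$ has asymptotic variance at least $(2h/3)\tau^2$.*

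*Proof.* See Appendix A7.

For $h=o(\sqrt n)$ and $\delta\to0$ slowly, the $h$-step interval is thus asymptotically at least as accurate as a one-step conformal interval. RMCP does not use Gaussianity, and it remains exact for every other exchangeable law.

If the coefficients are unknown, one can take the union of the RMCP sets over a level-$(1-\eta)$ confidence set for them, as in Berger and Boos (1994). The union contains the set for the true coefficients with probability at least $1-\eta$. Its coverage is therefore at least $1-\alpha-\eta$.

### 5.2 Nonlinear autoregressive process

For nonlinear $f_t$, the score also depends on the current state $S_t=y_{(t-d+1):t}$. We compute it by running Equation (2) forward from $S_t$, so no Taylor approximation is needed. The state depends on past innovations, and we therefore leave a gap of length $\ell$, calibrating on $\varepsilon_1,\dots,\varepsilon_n$ with $n=t-\ell$.

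**Corollary 4.** *Suppose the $f_t$ are known and measurable, with $|f_t|\le L$. Suppose the innovations are i.i.d., independent of the initial values, with a continuous positive density $p$. Put*
$$\kappa=\int\min_{|x|\le L}p(y-x)\,dy>0,\qquad \beta=(1-\kappa^d)^{\lfloor\ell/d\rfloor}.$$
*For any measurable score of $S_t$ and the next $h$ innovations, with ties broken by marks,*
$$\mathbb E\big|\mathbb P(G>\hat q\mid S_t)-\alpha\big|\le\beta,\qquad
\mathbb E(\theta-\alpha)^2\le\mathbb E\big\{(1+C\delta)\sigma(S_t)+C\delta^{-2}h/n\big\}^2+\beta.$$
*Here $\theta$ is the miscoverage given the whole past and the randomization, and $\sigma(S_t)$ is given by Equation (4) with the state held fixed.*

*Proof.* See Appendix A7.

A gap of order $\log n$ makes $\beta$ smaller than any prescribed power of $1/n$. The functions $f_t$ may be discontinuous and may change arbitrarily over time.

## 6 Conclusion and discussion

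When a multi-step score is a known function of i.i.d. innovations, exact coverage is compatible with nearly optimal use of the data. The best attainable conditional coverage error among exact threshold rules is $\sigma$, up to a factor arbitrarily close to one and an additive term of order $h/n$. RMCP attains it by repeatedly taking medians of simulated scores.

The results have limits. Exactness requires exchangeable innovations and a known score, and only Corollary 2 applies to arbitrary sequences. The procedure is randomized, although that randomness is included in its error. The constant in Equation (6) is large and has not been optimized, and we have not evaluated the method empirically.

The main open problem is to retain both exactness and optimal accuracy when the dynamics are estimated from the calibration data. It would also be useful to identify the optimal error when $\sigma$ is of order $h/n$ or smaller.

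## Appendix

### A1 Proof of Proposition 1

(a) Let $L$ reference scores exceed $q_2$, and let $M$ lie in $(q_1,q_2]$. Let $F(u)$ count the entries of the list (5) that are at most $\alpha$. Then $\pi(u)\le\alpha$ if and only if $2J(u)-B\le F(u)$. There are three cases.

- If $u>q_2$, then $F=2L+M+2$ and $J\le L+1$, so $\pi(u)\le\alpha$.
- If $u\le q_1$, then $F=2L+M$ and $J\ge L+M+1$, so $\pi(u)>\alpha$.
- If $q_1<u\le q_2$, then $F=2L+M+1$. Hence $\pi(u)\le\alpha$ if and only if $J(u)-L\le K$, where $K=\lfloor(M+1+B)/2\rfloor$.

Write the two thresholds and the $M$ scores between them as $q_2=w_0\ge w_1\ge\dots\ge w_{M+1}=q_1$. The three cases together say that $\pi(u)\le\alpha$ exactly when $u>w_K$. This is the stated median.

(b) Condition on $\pi_1,\pi_2$ and the innovations used to compute them. The scores $G,G_1,\dots,G_r$ are then exchangeable and distinct. At $u=G$, the list (5), viewed as a multiset, depends only on their unordered values. Given those values, $J(G)$ is uniform on $\{1,\dots,r+1\}$. Hence $2J(G)-B$ is uniform on $\{1,\dots,2r+2\}$, and $\pi(G)$ is a uniformly chosen entry of the list. By exchangeability, such an entry has the stated mixture law.

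(c) Put $\Delta=|\theta'-\theta''|$, and assume $\Delta>0$, since otherwise the claim is immediate. The variables $\bar F(G_i)$ are independent uniforms, so $M\sim\mathrm{Bin}(r,\Delta)$. By (a),
$$\theta=\min(\theta',\theta'')+\Delta U_{(K)},$$
where $U_{(1)}\le\dots\le U_{(M)}$ are uniform order statistics, $U_{(0)}=0$ and $U_{(M+1)}=1$.

Given $M$, the mean of $U_{(K)}$ is $1/2$. If $M$ is odd, its variance is $1/\{4(M+2)\}$. If $M$ is even, its variance is
$$\frac{M}{4(M+1)^2}+\frac1{4(M+1)^2}=\frac1{4(M+1)}.$$
The claim follows from $\mathbb E(M+1)^{-1}\le\{(r+1)\Delta\}^{-1}$. ∎

### A2 Proof of Proposition 2

The sizes $n_i$ are deterministic. They eventually fall below $k_0h$, at a depth that we denote by $I$. The innovations received by any call, together with the future block, are exchangeable, because the shuffles are independent of the data. The block rule gives a uniform p-value at depth $I$. Proposition 1(b) and backward induction give a uniform p-value at every depth.

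If $n\ge k_0h$, then $n_I\ge3k_0h/4$. Each block rule therefore uses $k$ blocks with $k+1>3k_0/4$. The condition on $\alpha$ gives $1\le\alpha(k+1)\le k$, so its threshold is almost surely one of its scores. Medians preserve finiteness.

Let $i_*$ be the first index with $\delta_i=1/4$, so that $2^{i_*}\le\delta^{-2}$. For $i_*\le i<I$ we have $n_{i+1}-4h\le\frac34(n_i-4h)$. Therefore
$$n_i/h\le4+(3/4)^{i-i_*}n/h\quad(i_*\le i\le I),\qquad I\le i_*+1+\frac{\log(n/h)}{\log(4/3)}.$$
There are $2^i$ calls at depth $i$, each evaluating at most $n_i/h$ scores. Summing gives $O(\delta^{-2}(n/h)^\omega)$ evaluations, with $\omega=\log2/\log(4/3)<2.41$. ∎

### A3 Proofs of Corollaries 1 and 2

Take origins $t_1<\dots<t_j$ at least $h$ apart, and let $Y\ge0$ be a bounded function of $p_{t_2},\dots,p_{t_j}$. Each run begins with a shuffle. Hence the conditional mean of $Y$ given the innovations is symmetric in $Z_1,\dots,Z_{t_1+h}$. Reweighting the data by this conditional mean preserves the exchangeability of those variables and the absence of ties. Proposition 2 then gives $\mathbb E[\mathbf 1\{p_{t_1}\le\alpha\}Y]=\alpha\,\mathbb EY$ for every $\alpha$. Induction proves independence.

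Split $W$ into residue classes modulo $h$. Hölder's inequality and Hoeffding's lemma give
$$\mathbb E\exp\Big\{\xi\sum_{t\in W}(\mathrm{err}_t-\alpha)\Big\}\le\exp(\xi^2hm/8)$$
for every real $\xi$. A Chernoff bound completes Corollary 1.

For Corollary 2, set $E_j=b_j=0$ for $j\le0$. Let $t\le m$ be the last origin at which the safeguard did not act. Later sets do not miss, so
$$E_m\le E_t\le E_{t-h}+h\le b_m+h.$$
Under exchangeability, Corollary 1 shows that the unguarded cumulative error exceeds $b_m$ with probability at most $\eta/\{m(m+1)\}$. These probabilities sum to $\eta$. Outside their union, the safeguard never acts. ∎

### A4 Consequences of exactness

We use the orthogonal decomposition of Hoeffding (1948) and Efron and Stein (1981). Every $f\in L^2(P^N)$ can be written as $\sum_{S\subseteq[N]}f_S$. Here $f_S$ depends only on $Z_S$ and has mean zero in each of those arguments. Let $\Pi_jf=\sum_{|S|=j}f_S$, and let $\mathrm{Sym}\,f$ be the average of $f$ over all permutations of its $N$ arguments. These two operators commute and are contractions. Norms are in $L^2$.

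**Lemma A1.** *Suppose $f=\sum_{S\in\mathcal S}f_S$, where $\mathcal S$ contains a fraction $\rho$ of the $j$-subsets of $[N]$. Then $\|\mathrm{Sym}\,f\|^2\le\rho\|f\|^2$. Equality holds if all the $f_S$ have the same symmetric kernel.*

*Proof.* Let $\phi_S$ be the symmetrized kernel of $f_S$, and put $\phi=\sum_{S\in\mathcal S}\phi_S$. Then
$$\mathrm{Sym}\,f=\binom Nj^{-1}\sum_{|T|=j}\phi(Z_T),$$
and the terms are orthogonal. Its squared norm is $\binom Nj^{-1}\|\phi\|^2$. By Cauchy–Schwarz this is at most $\rho\sum_S\|f_S\|^2$, with equality in the stated case. ∎

Now let $N=n+h$ and $V=\bar F(G)$, which is uniform. Up to a null event, a threshold rule misses when $V<\theta$. Write
$$\mathbf 1\{V<\theta\}-\alpha=(\theta-\alpha)+X+\zeta,\qquad X=\mathbf 1\{V<\alpha\}-\alpha.\tag{7}$$
Given $Z_1,\dots,Z_n$ and $\theta$, the variable $\zeta$ is, up to sign, the centered indicator of an interval of length $|\theta-\alpha|$. Thus
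$$\mathbb E(\zeta\mid Z_1,\dots,Z_n,\theta)=0,\qquad\|\zeta\|^2\le\mathbb E|\theta-\alpha|\le R.\tag{8}$$
Equation (4) and Lemma A1 also give
$$\Pi_1\mathrm{Sym}\,X=\frac1N\sum_{i=1}^N\Psi(Z_i),\qquad
\Big\|\sum_{j\ge2}\Pi_j\mathrm{Sym}\,X\Big\|^2\le\frac{h(h-1)}{4N(N-1)}.\tag{9}$$

**Lemma A2.** *For an exact rule, let $\mu=\mathbb E(\theta\mid Z_1,\dots,Z_n)$. Then $\|\Pi_1\mu\|\ge\sigma-\sqrt{\lambda R}$. If $\mu$ is symmetric and $n\ge2h$, then also*
$$\|\Pi_1\mu\|\le\sigma+\sqrt{\lambda R},\qquad\|\Pi_2\mu\|\le\lambda/2+2\sqrt{\lambda R}.$$

*Proof.* Reweighting $P^N$ by a bounded symmetric density gives an exchangeable law without ties. By exactness, the left side of Equation (7) is therefore orthogonal to every bounded symmetric function. With $\bar\zeta=\mathbb E(\zeta\mid Z_1,\dots,Z_N)$, this means that
$$\mathrm{Sym}(\mu-\alpha)=-\mathrm{Sym}\,X-\mathrm{Sym}\,\bar\zeta.\tag{10}$$
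By Equation (8), every nonzero component of $\bar\zeta$ involves a future innovation. At most a fraction $jh/N$ of the $j$-subsets do so. Lemma A1 gives $\|\Pi_j\mathrm{Sym}\,\bar\zeta\|^2\le jhR/N$.

Lemma A1 also gives $\|\Pi_1\mathrm{Sym}\,\mu\|\le\sqrt{n/N}\,\|\Pi_1\mu\|$, with equality for symmetric $\mu$. Since $\|\Pi_1\mathrm{Sym}\,X\|=\tau/\sqrt N$, applying $\Pi_1$ to Equation (10) proves both bounds on $\|\Pi_1\mu\|$.

For symmetric $\mu$, applying $\Pi_2$ gives
$$\sqrt{\frac{n(n-1)}{N(N-1)}}\,\|\Pi_2\mu\|\le\sqrt{\frac{h(h-1)}{4N(N-1)}}+\sqrt{\frac{2hR}N}.$$
The last claim follows from $h(h-1)/\{n(n-1)\}\le\lambda^2$ and $(N-1)/(n-1)\le2$. ∎

### A5 Proof of Proposition 3

If $n<4k_0h$, then $R\le1\le4k_0\lambda$ and there is nothing to prove. Assume $n\ge4k_0h$, and retain $I$ and $i_*$ from Appendix A2.

We have $\sum_{i<i_*}\delta_i<0.86$, and $1-x\ge(3/4)^{4x}$ on $[0,1/4]$. It follows that $n_i\ge n/4$ for $i\le i_*$. In particular, $I>i_*$. Also $n_I\ge3k_0h/4\ge6h$.

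Let $\theta_i$ be the conditional miscoverage of a call at depth $i$. Let $\mu_i$ be its conditional mean given the $n_i$ innovations received. The shuffle makes $\mu_i$ symmetric, and exactness gives $\mathbb E\theta_i=\alpha$. Define
$$R_i=\|\theta_i-\alpha\|,\qquad D_i=\|\mu_i-\alpha\|,\qquad H_i=\Big\|\sum_{j\ge3}\Pi_j\mu_i\Big\|,$$
and the scales
$$\lambda_i=\frac h{n_i},\qquad\sigma_i=\frac\tau{\sqrt{n_i}},\qquad s_i=\sigma_i+\lambda_i,\qquad v_i=\sqrt{\lambda_is_i}.$$
Then $\lambda_i\le v_i\le s_i$. With $\gamma_i=n_{i+1}/n_i$, we have $s_{i+1}\le s_i/\gamma_i$ and $v_{i+1}\le v_i/\gamma_i$.

**Step 1: one merge.** For $i<I$, write
$$\theta_i=\tfrac12(\theta'+\theta'')+\xi_i,\qquad x_i=\|\xi_i\|,$$
where $\theta',\theta''$ come from the two recursive calls. Given the innovations they share, these are independent with mean $\mu_{i+1}$. Hence $\mathbb E(\theta'-\alpha)(\theta''-\alpha)=D_{i+1}^2$.

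By Proposition 1(c), $\xi_i$ is centered given those innovations and $\theta',\theta''$. Using $r_i+1\ge\delta_i/\lambda_i$ and $\mathbb E|\theta'-\theta''|\le2R_{i+1}$, we obtain
$$R_i^2=\tfrac12R_{i+1}^2+\tfrac12D_{i+1}^2+x_i^2,\qquad x_i^2\le\frac{\lambda_iR_{i+1}}{2\delta_i}.\tag{11}$$
Since $\theta_i$ lies between $\theta'$ and $\theta''$ and has their midpoint as its conditional mean, convexity gives
$$R_i\le R_{i+1}.\tag{12}$$

Averaging over the shuffle, we have $\mu_i=\mathrm{Sym}(\mu_{i+1}+\bar\xi_i)$. Here $\mu_{i+1}$ is evaluated at the first $n_{i+1}$ of the $n_i$ innovations, and $\bar\xi_i$ is the conditional mean of $\xi_i$ given the shuffled innovations. At most a fraction $\gamma_i^j$ of the $j$-subsets of $[n_i]$ lie in $[n_{i+1}]$. Lemma A1 therefore yields
$$H_i\le\gamma_i^{3/2}H_{i+1}+x_i.\tag{13}$$
Every call is exact, so Lemma A2 gives, for all $i\le I$,
$$D_i\le\sigma_i+\lambda_i+3\sqrt{\lambda_iR_i}+H_i.\tag{14}$$

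**Step 2: depths $i_*\le i\le I$.** Put $A=\max\{k_0^2,11000\}$. We prove by backward induction that
$$R_i\le As_i,\qquad H_i\le32\sqrt A\,v_i.\tag{15}$$
At $i=I$, both bounds follow from $H_I\le R_I\le1$ and $\lambda_I>1/k_0$.

For $i_*\le i<I$, we have $\delta_i=1/4$ and $n_i\ge8h$, so $3/4\le\gamma_i\le7/8$. Suppose Equation (15) holds at $i+1$. Equation (11) gives $x_i^2\le2\lambda_iAs_{i+1}\le4Av_i^2$. Equation (13) then gives
$$H_i\le\big(32\sqrt{7/8}+2\big)\sqrt A\,v_i\le32\sqrt A\,v_i.$$
By Equation (14), $D_{i+1}\le36\sqrt A\,s_{i+1}\le48\sqrt A\,s_i$. Substituting into Equation (11),
$$R_i^2\le\big(\tfrac89A^2+1156A\big)s_i^2\le A^2s_i^2.$$
This completes the induction.

**Step 3: depths $i\le i_*$.** Write $s=s_0$ and $v=v_0$, and let $C$ denote constants depending only on $k_0$. Since $n_i\ge n/4$, we have $\lambda_i\le4\lambda$, $s_i\le4s$ and $v_i\le4v$.

Equations (12) and (15) give $R_i\le4As$. Equation (11) then gives
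$$x_i\le C2^{-i/4}v/\sqrt\delta\qquad(i<i_*).$$
These bounds are summable. Equations (13)–(15) therefore imply
$$D_i\le\sigma_i+Cv/\sqrt\delta\qquad(i\le i_*).$$

Iterating Equation (11),
$$R_0^2=2^{-i_*}R_{i_*}^2+\sum_{i=1}^{i_*}2^{-i}D_i^2+\sum_{i<i_*}2^{-i}x_i^2.$$
The definition of $i_*$ gives $2^{-i_*}\le16\delta^2$. Moreover,
$$\frac n{n_i}-1\le4\sum_{j<i}\delta_j\le10\,\delta\,2^{i/2},$$
so $\sum_{i=1}^{i_*}2^{-i}\sigma_i^2\le(1+25\delta)\sigma^2$. Minkowski's inequality now yields
$$R_0\le16A\delta s+\sqrt{1+25\delta}\,\sigma+Cv/\sqrt\delta.$$
Finally, $v/\sqrt\delta=\sqrt{\delta s\cdot\lambda/\delta^2}\le\delta s+\lambda/\delta^2$ and $s=\sigma+\lambda$. This proves Equation (6). ∎

### A6 Proof of Proposition 4

In both parts we may assume $R<\sigma$.

(a) Lemma A2 gives $R\ge\|\Pi_1\mu\|\ge\sigma-\sqrt{\lambda R}\ge\sigma-\sqrt{\lambda\sigma}$.

(b) Let $w=\sum_{i=1}^N\Psi(Z_i)/(\tau\sqrt N)$, and let $w'$ be the part of this sum with $i\le n$. The positive part $w_+$ is bounded and symmetric. Validity under the law reweighted by $w_+$, together with Equation (7), gives
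$$\mathbb E(Xw_+)\le R\|w_+\|+|\mathbb E(\zeta w_+)|.$$
By Equation (8), $\zeta$ is orthogonal to $w'_+$. Also $\|w_+-w'_+\|\le\|w-w'\|\le\sqrt\lambda$. The last term is therefore at most $\sqrt{\lambda R}$.

By symmetry and Equation (9),
$$\mathbb E(Xw_+)\ge\frac\tau{\sqrt N}\|w_+\|^2-\frac\lambda2\|w_+\|.$$
Combining these bounds,
$$R\ge\frac{\sigma\|w_+\|}{\sqrt{1+\lambda}}-\frac\lambda2-\frac{\sqrt{\lambda\sigma}}{\|w_+\|}.\tag{16}$$

Since $|\Psi|\le h$, the sum of the third absolute moments of the summands of $w$ is at most $\lambda/\sigma$. The nonuniform Berry–Esseen inequality (Petrov, 1995, Chapter 5) then states that
$$|\mathbb P(w\le x)-\Phi(x)|\le\frac{C\lambda/\sigma}{1+|x|^3}$$
for an absolute constant $C$. Integration gives $\|w_+\|^2=\frac12+O(\lambda/\sigma)$.

If $\sigma\ge C_0\lambda$ for a sufficiently large absolute constant $C_0$, Equation (16) and $\sigma\le\sqrt\lambda/2$ give the claim. If $\sigma<C_0\lambda$, the claimed bound is nonpositive once $C'\ge\sqrt{C_0}$. ∎

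### A7 Proofs of Corollaries 3 and 4

**Corollary 3.** Rescale the innovations to unit variance, and write the standardized error as $\sum_j\rho_jZ_{n+j}$, with $\sum_j\rho_j^2=1$. Expand in orthonormal Hermite polynomials:
$$\mathbf 1\{|x|>\Phi^{-1}(1-\alpha/2)\}-\alpha=\sum_mc_m\mathcal H_m(x).$$
Only even $m\ge2$ occur, and $\sum_mc_m^2=\alpha(1-\alpha)$. Mehler's formula gives $\Psi=\sum_mc_m\big(\sum_j\rho_j^m\big)\mathcal H_m$. Hence
$$\tau^2=\sum_mc_m^2\Big(\sum_j\rho_j^m\Big)^2\le\alpha(1-\alpha),$$
and the first claim follows from Proposition 3.

For a random walk, $\tau^2=\sum_mc_m^2h^{2-m}$. Propositions 3 and 4(a) give $nR^2\to\tau^2$ for the stated $\delta$.

The overlapping errors form a stationary $(h-1)$-dependent Gaussian sequence, with correlations $1-|\ell|/h$. For a stationary finitely dependent sequence with a smooth positive density at the quantile, the sample quantile is asymptotically normal (Sen, 1968). On the probability scale, its asymptotic variance is the long-run variance of the exceedance indicators. Here that variance is
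$$\sum_mc_m^2\sum_{|\ell|<h}\Big(1-\frac{|\ell|}h\Big)^m\ \ge\ \sum_mc_m^2\,\frac{2h}{m+1}\ \ge\ \frac{2h}3\,\tau^2.$$
The first inequality is the trapezoidal bound for the convex function $x^m$. The second uses $h^{m-2}\ge(m+1)/3$ for even $m\ge2$ and $h\ge2$. ∎

**Corollary 4.** Every one-step conditional density of the response dominates the function $y\mapsto\min_{|x|\le L}p(y-x)$. Thus every $d$-step transition of the state dominates $\kappa^d$ times one fixed probability measure. It follows that the laws of $S_t$ started from any two states at time $n=t-\ell$ are within total variation distance $\beta$.

The joint law of $S_t$ and $(\varepsilon_1,\dots,\varepsilon_n)$ is therefore within $\beta$ of the product of its marginals. The future innovations, marks and randomization are independent of both. Under the product law, Propositions 2 and 3 apply conditionally on $S_t$.

The first claim follows because the distance between the joint and product laws equals the expected distance between the conditional law of $(\varepsilon_1,\dots,\varepsilon_n)$ given $S_t$ and its marginal law. The second follows because $0\le(\theta-\alpha)^2\le1$. ∎
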